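\documentclass{article}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}

\title{Near-Optimal Debiasing of Federated Learning\\ under Minimum Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-device federated learning (FL) systems often make a client rest for $R$ rounds after it takes part, and the available clients respond at unequal, unknown rates. For this model, Sun et al.\ (2024) proved that a debiased form of FedAvg reaches expected squared gradient norm $\tilde{\cO}(\tau_{mix}/\sqrt T)$ in $T$ rounds. Methods that store past gradients reach $\cO(1/T)$, with a coefficient of order at least $N/B$ when $B$ of the $N$ clients take part in each round. We show that the right coefficient is
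\[
H=1+\frac{\sqrt N}{B}+\frac{R}{N^{1/3}} .
\]
We give an algorithm with rate $\cO(1/T)$ for every $R$ covered by Sun et al., without their bounded heterogeneity assumption. When the availabilities have bounded spread and $R$ is at most a constant fraction of $N/B$, its leading term is $\cO(H\log N/T)$. We also prove a lower bound $\Omega(H/T)$ for all randomized first-order methods with any finite number of local steps.
\end{abstract}

\section{Introduction}

In cross-device federated learning (FL) \cite{mcmahan}, a server trains a model with a large population of devices and reaches only a few of them in each round. Some devices are available more often than others, so a plain average of their updates optimizes the wrong objective. Systems that offer differential privacy also impose a \emph{minimum separation}: a device that has just contributed is excluded for the next $R$ rounds \cite{xu}. Participation is then both non-uniform and dependent over time.

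Sun, Zhang, Xu, Joshi, Sharma and Wei \cite{sun} described this process by a Markov chain and corrected FedAvg with empirical participation frequencies. Let there be $N=MB$ clients, with $B$ taking part in each round. Their main result \cite[Theorem 3]{sun} assumes smoothness, bounded heterogeneity and $R\le M-2$, and gives
\begin{equation}\label{eq:source}
\E\|\nabla F(\tilde x_T)\|^2=\tilde{\cO}\big(\tau_{mix}/\sqrt T\big)+\cO(1/T),
\end{equation}
where $\tau_{mix}$ is the mixing time of the chain. They asked whether variance reduction can do better.

General-purpose methods give a partial answer. MC-SAG \cite{even} converges at rate $\tilde{\cO}(\tau_{hit}/T)$ under Markov sampling, and FedSUM \cite{you} at rate $\cO(\tau_{\max}/T)$ under arbitrary participation with exact gradients. The hitting time $\tau_{hit}$ and the largest delay $\tau_{\max}$ are of order at least $M$, so these bounds pay one pass over the population for each effective gradient step. Independent uniform sampling costs only $1+\sqrt N/B$ rounds per step \cite{spider,page}. That analysis needs conditionally unbiased samples, which minimum separation rules out: the clients who shaped the current model are the ones who cannot be sampled. Appendix \ref{apx:related} discusses earlier work in more detail.

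This paper determines the cost of that dependence. Our contributions are as follows.
\begin{enumerate}
\item We describe the stationary participation process explicitly. We bound its mixing time and the amount by which observing some participants distorts the law of the next ones.
\item We prove that every randomized first-order method has error $\Omega(H/T)$, where $H=1+\sqrt N/B+R/N^{1/3}$. The last term is new and is caused by the separation rule alone.
\item We give a debiasing algorithm that improves \eqref{eq:source} to $\cO(1/T)$ for all $R\le M-2$, with no heterogeneity assumption. For $R$ up to a constant fraction of $M$ and availabilities of bounded spread, its leading term matches the lower bound up to a factor $\log N$.
\end{enumerate}

\textbf{Notations:} We write $[N]=\{1,\dots,N\}$. The norms $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $l_1$ norms, and $\|Z\|_{L^2}=(\E\|Z\|^2)^{1/2}$. The variance of a random vector is $\E\|Z-\E Z\|^2$. In our results, $\cO(\cdot)$ and $\Omega(\cdot)$ hide absolute constants unless a subscript is shown.

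\section{Problem formulation}\label{sec:pf}

We seek an approximately stationary point of $F=\frac1N\sum_{i=1}^Nf_i$, where client $i$ holds $f_i$ and $N=MB\ge2$. We make one assumption on the objectives.

\begin{assumption}\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz, and the initial point satisfies $F(x_0)-\inf F\le\Delta$.
\end{assumption}

\paragraph{Client participation.}
We use the model of \cite{sun}. Client $i$ has an unknown weight $p_i>0$, and $p(S)=\sum_{i\in S}p_i$. A client is \emph{available} if it belongs to none of the last $R$ batches. The next batch is a $B$-subset $S$ of the available clients, drawn with probability proportional to $p(S)$. The list of the last $R$ batches is the state of a Markov chain, and the initial state is arbitrary. For $R\le M-2$ the chain is irreducible and aperiodic \cite[Lemma 1]{sun}. Let $\kappa$ be an upper bound on $\max_ip_i/\min_ip_i$, and set
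\[
\rho=R+1,\qquad \chi=1+\frac{\kappa-1}{B},\qquad H=1+\frac{\sqrt N}{B}+\frac{R}{N^{1/3}} .
\]
We measure the spread of the availabilities by $\chi$, which is $\cO(1)$ even when $\kappa$ is as large as $B$.

\paragraph{Algorithms.}
In a \emph{$K$-query method}, each participant $i$ evaluates $(f_i,\nabla f_i)$ at up to $K$ points per round. Each point may be any measurable function of a random seed, all answers from earlier rounds, and that client's earlier answers in the current round. The output is any measurable function of the seed and all answers. We count the sequence of batches as part of the seed. FedAvg with $K$ local steps and the algorithm of \cite{sun} belong to this class.

\section{The participation chain and its properties}\label{sec:chain}

In this section $R\le M-2$, and all proofs are in Appendix \ref{apx:chain}. The chain becomes symmetric once we look at $R+1$ consecutive batches.

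\begin{proposition}\label{prop:mu}
In stationarity, $\rho$ consecutive batches have the law $\mu(S_1,\dots,S_\rho)\propto\prod_kp(S_k)$ on disjoint $B$-subsets. Let $\mathcal S$ be their union and $\pi_i=\mu(i\in\mathcal S)/(\rho B)$. Then $\pi$ is a probability vector, $\pi_i\ge1/(\chi N)$, and the events $\{i\in\mathcal S\}$ have pairwise nonpositive covariances.
\end{proposition}

The next parameter measures how long it takes to approach $\mu$, and also to meet every client.

\begin{definition}\label{def:gamma}
An integer $\Gamma\ge1+\chi\ln(4N^3)$ is \emph{admissible} if, from every state, the last $\rho$ of the next $\Gamma\rho$ batches have a law within total variation distance $N^{-2}$ of $\mu$.
\end{definition}

\begin{lemma}\label{lem:mix}
There is always an admissible $\Gamma=\cO((\chi+\tau_{mix}/\rho)\log N)$. Moreover:
\begin{enumerate}
\item[(a)] if $R\le M/(5\chi)$, one can take $\Gamma=\cO(\chi\log N)$;
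\item[(b)] if $R\le(1-\gamma)M$ and $\chi-1\le\frac\gamma8e^{-3/\gamma}$ for some $\gamma\in(0,1)$, one can take $\Gamma=\cO_\gamma(\log N)$.
\end{enumerate}
\end{lemma}

Part (b) lets any fixed fraction of the population rest, provided that $p$ is uniform or $B$ is large relative to $\kappa$.

We will use several groups of clients from the same $\rho$ rounds and move the model between groups. Let $J\ge2$ satisfy
\begin{equation}\label{eq:J}
J^3\le N,\qquad (J-1)\lceil J/B\rceil\le\rho .
\end{equation}
From each batch, keep a uniformly random subset of $\min\{B,J\}$ clients. Let $X_j$ consist of the clients kept in the $j$-th run of $\lceil J/B\rceil$ rounds, for $j=1,\dots,J-1$.

\begin{lemma}\label{lem:groups}
Under $\mu$, there is a filtration $(\mathcal H_j)$ to which $(X_j)$ is adapted and for which the following holds. If $u_1,\dots,u_N$ are $\mathcal H_{j-1}$-measurable vectors of norm at most one, then, given $\mathcal H_{j-1}$, the average $|X_j|^{-1}\sum_{i\in X_j}u_i$ has variance at most $4/J$ and mean within $18\chi/J$ of $\sum_i\pi_iu_i$.
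\end{lemma}

This lemma explains the exponent $1/3$. Tracking the gradient over $J$ steps takes about $J^2$ clients. Their absence biases each later sample by about $J^2/N$, and over $J$ steps this adds up to $J^3/N$. One rest period therefore supports about $N^{1/3}$ steps.

\section{Unavoidable slowdown under minimum separation}

No method can avoid this limit, even if the server designs the schedule in advance (see Appendix \ref{apx:lower} for the proof).

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $0\le R\le M-1$, $T\ge M$, $K\ge1$ and $L,\Delta>0$. There is a distribution over finite-dimensional instances satisfying Assumption \ref{as:smooth} on which the output of every $K$-query method after $T$ rounds obeys
\[
\|\nabla F(\tilde x_T)\|^2\ge c_0\,\frac{L\Delta H}{T}
\]
with probability at least $1/2$. This holds for every random sequence of batches of size $B$ that respects minimum separation $R$ and is independent of the instance.
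\end{theorem}

The constant does not depend on $K$, so local steps do not help in the worst case. The dimension of the instances is large and does depend on $K$. The instances also have $\sup_{i,x}\|\nabla f_i(x)-\nabla F(x)\|<\infty$, as required in \cite{sun}. For $B=K=1$, the term $\sqrt N$ is due to Peng, Tang and Jia \cite{peng}. The term $R/N^{1/3}$ exceeds $\sqrt N/B$ once $R>N^{5/6}/B$.

\section{Nested debiasing and its convergence}\label{sec:alg}

Fix an admissible $\Gamma$. Algorithm \ref{alg} is built from two operations.
\begin{itemize}
\item A \emph{window} lasts $\Gamma\rho$ rounds, of which only the last $\rho$ are used. These supply the set $\mathcal S$ and the groups $X_j$ of Section \ref{sec:chain}.
\item A \emph{census} at $x$ lasts $\Gamma M$ rounds, and each client reports $\nabla f_i(x)$ on its first appearance. It succeeds if all clients appear, in which case the server knows $\nabla F(x)$.
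\end{itemize}
Given client weights $\nu_i$, a set $X$ of participants can supply
\[
D_X(x',x)=\frac1{|X|}\sum_{i\in X}\nu_i\big(\nabla f_i(x')-\nabla f_i(x)\big).
\]

\begin{algorithm}[ht]
\caption{Nested debiasing under minimum separation}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$, $\chi$, $\Gamma$, and $J,Q,m,m_0,n_c,h$ from \eqref{eq:par}. Set $x\leftarrow x_0$.
\STATE Run $m_0$ windows. Client $i$ counts the number $t_i$ of them with $i\in\mathcal S$, and sets $\hat\pi_i=t_i/(m_0\rho B)$ and $\nu_i=\min\{\chi,1/(N\hat\pi_i)\}$.
\FOR{each of $n_c$ cycles}
\STATE Run a census at $x$. If it fails, go to the next cycle. Otherwise set $g\leftarrow\nabla F(x)$.
\FOR{each of $Q$ epochs}
\STATE Set $y\leftarrow x$ and $v\leftarrow g$. Start a window, with groups $X_1,\dots,X_{J-1}$.
\FOR{$j=1,\dots,J$}
\STATE Record $(x,v)$ and set $x'\leftarrow x-hv/\|v\|$ (with $x'=x$ if $v=0$).
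\STATE If $j<J$, set $v\leftarrow v+D_{X_j}(x',x)$. In either case, set $x\leftarrow x'$.
\ENDFOR
\STATE Run $m$ new windows $\mathcal S_1,\dots,\mathcal S_m$ and set $g\leftarrow g+\frac1m\sum_kD_{\mathcal S_k}(x,y)$.
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} $x_0$ if more than half of the censuses failed. Otherwise, the point of a uniformly chosen record among those whose $\|v\|$ is at most twice the average over all records.
\end{algorithmic}
\end{algorithm}

The estimate $v$ is updated quickly, from clients who are correlated with the current model, and is discarded after $J$ steps. The estimate $g$ is updated only after the chain has mixed, and the census resets its error. Clients store no vectors between rounds and compute at most two gradients per round.

If $T<8\Gamma M$, we return $x_0$. Otherwise we take
\begin{equation}\label{eq:par}
\begin{gathered}
\bar P=\min\Big\{\sqrt N,\sqrt{T/(8\Gamma M)}\Big\},\qquad
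J=\max\Big\{1,\Big\lfloor\min\big\{\bar P,N^{1/3},\rho,\sqrt{\rho B/2}\big\}\Big\rfloor\Big\},\\
Q=\lfloor\bar P/J\rfloor,\qquad P=QJ,\qquad m=\lceil PJ/(\rho B)\rceil,\qquad m_0=\lceil P^2M/\rho\rceil,\\
T_c=\Gamma M+Q(m+1)\Gamma\rho,\qquad n_c=\lfloor T/(2T_c)\rfloor,\qquad h=\sqrt{\Delta/(\chi^2Ln_cP)} .
\end{gathered}
\end{equation}
A successful cycle makes $P$ steps in $T_c$ rounds. The following lemma bounds the error of the search direction (see Appendix \ref{apx:upper} for this proof and the next).

\begin{lemma}\label{lem:err}
Fix a cycle and one of its $P$ steps. Let $e=v-\nabla F(x)$ for the corresponding record, with $e=0$ if the census of that cycle fails. Then $\|e\|_{L^2}\le30\chi^2Lh$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Suppose Assumption \ref{as:smooth} holds, $0\le R\le M-2$, and $\Gamma$ is admissible. For every $T\ge1$ and every initial state, Algorithm \ref{alg} uses at most $T$ rounds and its output satisfies
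\[
\E\|\nabla F(\tilde x_T)\|^2=\cO\left(\chi^2L\Delta\left[\frac{\Gamma H}{T}+\Big(\frac{\Gamma M}{T}\Big)^{3/2}\right]\right).
\]
\end{theorem}

For every system covered by \eqref{eq:source}, this replaces $T^{-1/2}$ by $T^{-1}$ and removes the heterogeneity assumption. The second term is the cost of learning $\pi$, and the first dominates it once $T\ge\Gamma M^3/H^2$. Lemma \ref{lem:mix} and Theorem \ref{thm:lower} now give the minimax rate.

\begin{corollary}\label{cor}
Suppose $\chi=\cO(1)$, $R\le M-2$, and case (a) or case (b) of Lemma \ref{lem:mix} holds, with $\gamma$ fixed. For $K\ge2$ and $T\ge\max\{M,M^3\log N/H^2\}$, the smallest worst-case value of $\E\|\nabla F(\tilde x_T)\|^2$ over $K$-query methods lies between $\Omega(L\Delta H/T)$ and $\cO_\gamma(L\Delta H\log N/T)$.
\end{corollary}

Since $H/M\le1/M+2N^{-1/3}$, this improves the bounds of order $M/T$ \cite{even,you} by a factor of order at least $\min\{M,N^{1/3}\}$, up to the logarithm. For $B=1$, the coefficient falls from $N$ to $\sqrt N$ for all $R\le N^{5/6}$, and to $N^{2/3}$ when $R$ is proportional to $N$. In the first range, unknown availability and minimum separation together cost at most a logarithm over independent uniform sampling.

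\section{Conclusion}

In the range of Corollary \ref{cor}, a minimum separation of $R$ rounds adds $R/N^{1/3}$ to the number of rounds needed per effective gradient step, up to a logarithm. We have not determined whether that logarithm, the powers of $\chi$, or the $T^{-3/2}$ term are necessary. Outside cases (a) and (b), the rate $\cO(1/T)$ still holds, but $\Gamma$ may be large and the earlier delay-based bounds may then be better. The optimal coefficient for nearly cyclic participation remains open.

\appendix

\section{Related work}\label{apx:related}

\paragraph{Unknown and correlated participation.}
Reweighting by observed participation comes from \cite{wang,sun}, and Line 2 of Algorithm \ref{alg} is a clipped form of the counter in \cite{sun}. Another approach keeps the latest gradient of each client. FOCUS \cite{ying} obtains exact convergence this way without learning the probabilities. With exact gradients, FedSUM \cite{you} has error at most $20\tau_{\max}(L\Delta+\frac1N\sum_i\|\nabla f_i(x_0)\|^2)/T$. It allows more general participation than we do, and $\tau_{\max}\ge M-1$.

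\paragraph{Markov sampling and variance reduction.}
Markov-chain SGD has leading term $\sqrt{\tau_{mix}/T}$, up to logarithms \cite{even,bez}. Recursive estimators give rates of order $T^{-2/3}$; see \cite{zpeng} and its account of MaC-SPIDER. These results concern the objective weighted by the stationary law. The finite-sum rates of \cite{even,powell} depend on hitting or target times, which grow at least linearly with the population. Our recursive differences are those of SARAH \cite{sarah}, the normalized step is from SPIDER \cite{spider}, and nested estimators appear in \cite{zhou}. What is new is the placement of the levels relative to the rest period and the control of the bias in Lemma \ref{lem:groups}.

\paragraph{Lower bounds.}
Chains of hidden random directions are standard \cite{carmon}. Spreading one weak signal over all components is the idea of \cite{peng}, and our second relay in Appendix \ref{apx:lower} is a version of it. That accurate estimates retain traces of their samples is known in learning theory \cite{attias}. To our knowledge, the tensor construction that turns these traces into a waiting time is new, as is the periodic variable that keeps the construction free of stationary points.

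\paragraph{The participation chain.}
For $B=1$ the chain is a FIFO cache observed at its misses, whose product-form law is classical \cite{king,gelenbe}. With uniform $p$ it is closely related to the shuffles in \cite{goel}. We also use standard facts on conditional Poisson sampling \cite{hajek}.

\section{Preliminaries on sampling}\label{apx:prelim}

If each term of an adapted sequence $Z_k$ has conditional mean of norm at most $b$ and conditional variance at most $s^2$, then orthogonality of martingale differences gives
\begin{equation}\label{eq:mart}
\|Z_1+\dots+Z_t\|_{L^2}\le s\sqrt t+bt .
\end{equation}
Call a random subset of a finite ground set \emph{repulsive} if its size is fixed and its membership indicators have pairwise nonpositive covariances.

\begin{lemma}\label{lem:rep}
If $X$ is repulsive, then so are its complement and a uniformly random subset of $X$ of fixed size. If $\|u_i\|\le1$ for all $i$, then $\sum_{i\in X}u_i$ has variance at most $2|X|$.
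\end{lemma}
\begin{proof}
Taking complements preserves covariances. Keeping $s'$ of $s$ elements multiplies single inclusion probabilities by $s'/s$ and pairwise ones by at most $(s'/s)^2$. Each row of the covariance matrix sums to zero and is nonpositive off the diagonal. The absolute values of all its entries therefore sum to twice its trace, which is at most $2|X|$.
\end{proof}

For $U\subseteq[N]$, let $\mathrm{CP}(U,r)$ be the law of an $r$-subset $\Lambda\subseteq U$ drawn with probability proportional to $\prod_{i\in\Lambda}p_i$. Write $\lambda_i(U,r)=\Pr(i\in\Lambda)$.

\begin{lemma}\label{lem:cp}
The set $\Lambda$ is repulsive, and $r/(\kappa|U|)\le\lambda_i(U,r)\le\kappa r/|U|$ for $i\in U$.
\end{lemma}
\begin{proof}
Let $s_k$ be the $k$-th elementary symmetric polynomial of $(p_l)_{l\in U\setminus\{i,j\}}$. The covariance of the indicators of $i$ and $j$ is a positive multiple of $s_{r-2}s_r-s_{r-1}^2$, which is nonpositive by Newton's inequality. Exchanging $i$ and $j$ gives $\Pr(i\in\Lambda,j\notin\Lambda)=(p_i/p_j)\Pr(j\in\Lambda,i\notin\Lambda)$. Hence $\lambda_i\le\kappa\lambda_j$, and the bounds follow from $\sum_j\lambda_j=r$.
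\end{proof}

\section{Proofs of Proposition \ref{prop:mu} and Lemmas \ref{lem:mix} and \ref{lem:groups}}\label{apx:chain}

We use repeatedly that $B-1+1/\kappa\ge B/\chi$, which follows from $\kappa+1/\kappa\ge2$.

\subsection{Proof of Proposition \ref{prop:mu}}

Under $\mu$, the last batch given the first $R$ follows the transition rule. By symmetry, the first $R$ batches and the last $R$ batches have the same law. That law is therefore stationary, which proves the first claim.

Give each batch $B$ slots, one for a \emph{leader} and the others for \emph{followers}. Fill the $\rho B$ slots with distinct clients, with probability proportional to the product of the leaders' weights. Expanding $\prod_kp(S_k)$ shows that the batches then have law $\mu$. The set $\Lambda$ of leaders has law $\mathrm{CP}([N],\rho)$, its order is uniform, and the followers are drawn uniformly without replacement from $[N]\setminus\Lambda$. Thus $[N]\setminus\mathcal S$ is a uniform subset of $[N]\setminus\Lambda$ of fixed size, and $\mathcal S$ is repulsive by Lemmas \ref{lem:rep} and \ref{lem:cp}. With $\lambda_i=\lambda_i([N],\rho)$,
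\begin{equation}\label{eq:pi}
\pi_i=\frac1B\cdot\frac{\lambda_i}{\rho}+\frac{B-1}{B}\cdot\frac{1-\lambda_i}{N-\rho}.
\end{equation}
The right side is nondecreasing in $\lambda_i$ because $\rho B\le N$. Substituting the lower bound $\rho/(\kappa N)$ gives $\pi_i\ge(B-1+1/\kappa)/(BN)\ge1/(\chi N)$. \qed

\subsection{Proof of Lemma \ref{lem:mix}}

It suffices for the state after $(\Gamma-1)\rho$ rounds to be within $N^{-2}$ of stationarity. The distance after $k\tau_{mix}$ rounds is at most $2^{-k}$ \cite[Section 4.5]{levin}, which gives the general claim. For $R=0$ the batches are independent, so assume $R\ge1$.

There are always $a=B(M-R)$ available clients. A batch can be drawn by choosing a leader among them with probability proportional to $p$, and then $B-1$ uniform followers. An available client is the leader with some probability $x\in[1/(\kappa a),\kappa/a]$. It therefore joins the batch with probability
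\begin{equation}\label{eq:incl}
x+(1-x)\frac{B-1}{a-1}\in\Big[\frac1{\chi(M-R)},\ \frac{\chi}{M-R}\Big].
\end{equation}
This bound also holds for $R=0$.

Let the distance between two states be the least number of transpositions of client labels that carry one to the other. This is a path metric of diameter at most $N$. By path coupling \cite{bubley}, a bound on the expansion of the associated transportation distance need only be checked for adjacent states.

Consider distinct states $Y$ and $Y'=\varsigma Y$, where $\varsigma=(i\ j)$. At most one of $i,j$ is available in $Y$. Let $\ell,\ell'$ be the two leaders. The weights defining the laws of $\varsigma\ell$ and $\ell'$ differ in at most one place. We can therefore couple them to agree except with probability at most
\[
\frac{|p_i-p_j|}{a\min_lp_l}\le\epsilon:=\frac{\chi-1}{M-R}.
\]
If they agree, use $S'=\varsigma S$, so that the new states are still related by $\varsigma$. Otherwise use $S'=\varsigma'\varsigma S$, where $\varsigma'$ exchanges $\varsigma\ell$ and $\ell'$. Since $\varsigma'$ fixes $Y'$, the new distance is at most two. One round thus expands transportation distance by at most $1+\epsilon$.

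Run this coupling for $R$ rounds. Move the chains together if they meet, and switch to an optimal coupling after the first disagreement. The disagreements contribute at most $\sum_{k=1}^R2\epsilon(1+\epsilon)^{R-k}$ to the expected final distance. Without a disagreement, the final distance is at most one, and it is zero if $i$ and $j$ are ever available together in the first chain. This happens unless the one released earlier is drawn before the other is released, which takes at most $R$ rounds. In both cases below $\chi\le M-R$, so by \eqref{eq:incl} the expected final distance is at most $1-g$, where
\[
g=\Big(1-\frac\chi{M-R}\Big)^R-2\big((1+\epsilon)^R-1\big).
\]
After $kR$ rounds, the total variation distance to stationarity is at most $N(1-g)^k$.

In case (a), $M-R\ge4\chi R$, so $g\ge3/4-2(e^{1/4}-1)>1/6$. In case (b), $R/(M-R)\le1/\gamma$ and $\chi\le3/2$, and $M-R\ge2$. We have $1-u\ge e^{-2u}$ on $[0,3/4]$ and $e^u-1\le2u$ on $[0,1]$. Hence $g\ge e^{-3/\gamma}-4(\chi-1)/\gamma\ge e^{-3/\gamma}/2$. \qed

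\subsection{Proof of Lemma \ref{lem:groups}}

Use the slots from the proof of Proposition \ref{prop:mu}. The random subsets can be obtained by choosing slots independently of their contents. Let $\mathcal H_0$ record all these choices, and let $\mathcal H_j$ also record the contents of the slots of $X_1,\dots,X_j$.

Every group has the same size $s\in[J,2J]$. Before group $j$, the number $n$ of revealed clients satisfies $n\le2J(J-2)\le\min\{2J^2,N/2\}$. Let $U$ be the set of unrevealed clients and $r\ge1$ the number of unrevealed leaders. Given $\mathcal H_{j-1}$, these leaders have law $\mathrm{CP}(U,r)$ in uniform order, and the unrevealed followers are uniform among the rest of $U$. A further leader and, if $B\ge2$, a further follower have laws
\[
a(U,r)_i=\frac{\lambda_i(U,r)}r,\qquad b(U,r)_i=\frac{1-\lambda_i(U,r)}{|U|-r}\qquad(i\in U),
\]
extended by zero outside $U$. If $B=1$, omit all terms involving $b$ below. We follow these laws as clients are revealed one at a time.

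\emph{Leaders.} Revealing a follower $k$ conditions on $k\notin\Lambda$. By Lemma \ref{lem:cp}, no other inclusion probability decreases, so
\begin{equation}\label{eq:one}
\|a(U\setminus k,r)-a(U,r)\|_1=2a(U,r)_k\le2\kappa/|U| .
\end{equation}
Revealing a leader $k$ replaces $(U,r)$ by $(U\setminus k,r-1)$, where $r\ge2$. The law $a(U,r)$ is also that of the second leader, so it is a mixture of the laws $a(U\setminus k',r-1)$. By \eqref{eq:one}, each of these is within $2\kappa/|U|$ of $a(U,r-1)$. The change is thus at most $4\kappa/|U|$. After $n$ revelations, $a$ has moved by at most $8\kappa n/N$ in $l_1$.

\emph{Followers.} Consider the vector with entries $1-\lambda_i$ on $U$ and zero elsewhere. When $k$ is revealed, its entry drops by at most one. By Lemma \ref{lem:cp} the other entries all move in the same direction, and their total movement is $\lambda_k$ or $1-\lambda_k$. After $n$ revelations the vector has moved by at most $2n$ in $l_1$. Its initial sum is $N-\rho\ge N/2$, so its normalization $b$ has moved by at most $8n/N$.

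\emph{The group.} Let $\ell$ be the number of leader slots in $X_j$, which is $\mathcal H_0$-measurable. If $B\le J$, then $\ell=s/B$. Otherwise $\ell\in\{0,1\}$ and $s/B<1$. In both cases $|\ell/s-1/B|\le1/J$. A uniform element of $X_j$ has conditional law $(\ell/s)a+(1-\ell/s)b$. By \eqref{eq:pi}, its $l_1$ distance from $\pi$ is at most
\[
\frac2J+\frac1B\cdot\frac{8\kappa n}N+\frac{B-1}B\cdot\frac{8n}N=\frac2J+\frac{8\chi n}{N}\le\frac{18\chi}J .
\]
This proves the claim on the mean. Conditionally, the leaders of $X_j$ and its followers each form a repulsive set. By Lemma \ref{lem:rep}, the sum over $X_j$ has variance at most $2(2\ell+2(s-\ell))=4s$. Dividing by $s^2$ finishes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{apx:lower}

Auxiliary symbols in this appendix are local to it. The constructions have a dimension parameter $d>N$. We write $o(1)$ for a quantity that tends to zero as $d\to\infty$, uniformly over methods, with $N,B,R,T,K$ fixed. Fix a smooth nondecreasing function $\sigma$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Since $\sigma\ge0$, we have $(\sigma')^2\le2\|\sigma''\|_\infty\sigma$.

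\subsection{A general reduction}

A \emph{relay} has $q\le4$ blocks $y_k$ in Euclidean spaces $Y_k$, and fixed weights $\omega_i\ge0$ with average one. Its random data are
\begin{itemize}
\item vectors $\xi_i\in Y_1$ whose average $\xi$ is a unit vector;
\item maps $\Phi_k$ from $Y_{k-1}$ into the unit ball of $Y_k$, for $2\le k\le q$;
\item functions $W_i\ge0$ on $Y_q$, called gates.
\end{itemize}
Client $i$ holds the functions
\[
E_1^i=\|y_1\|^2-2\langle y_1,\xi_i\rangle+1,\qquad E_k^i=\omega_i\|y_k-\Phi_k(y_{k-1})\|^2\quad(2\le k\le q).
\]
Dropping the index $i$ denotes the average over clients. With $\Phi_1\equiv\xi$, we have $E_k=\|y_k-\Phi_k\|^2$ for all $k\le q$. The relay has \emph{size} $A\ge1$ and \emph{delay} $D$ if the following hold.
\begin{enumerate}
\item[(R1)] All $E_k^i$ and $W_i$ are $C^1$. Where all blocks have norm at most $4$, their values, their gradients and the Lipschitz constants of their gradients are bounded by $A$, and $W\le64$.
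\item[(R2)] If $\|y_k-\Phi_k\|\le1/16$ for every $k\le q$, then $W(y_q)\ge1$.
\item[(R3)] Let a $K$-query method run for $D$ rounds, with client $i$ receiving the values and gradients of $E_1^i,\dots,E_q^i$. The probability that some client $i$ queries a point with $\|y_q\|\le4$ and $W_i(y_q)>0$ is $o(1)$.
\end{enumerate}

\begin{lemma}\label{lem:relay}
A relay of size $A$ and delay $D\le T$ gives the conclusion of Theorem \ref{thm:lower} with $D/A$ in place of $H$.
\end{lemma}

\begin{proof}
\emph{Construction.} Add a block $y_{q+1}\in\mathbb R^d$ and an independent uniform unit vector $v\in\mathbb R^d$. Put $\Phi_{q+1}\equiv v$ and $E_{q+1}^i=W_i(y_q)\|y_{q+1}-v\|^2$. We also add a scalar $\theta$ that switches the terms $E_k$ on one after another. This prevents the gradient of a later term from cancelling that of an earlier one. Let $\delta=1/1536$. For $\theta\in[0,q+2]$ and $k\le q+1$, define
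\[
\alpha_k(\theta)=\sigma(\theta-k+1)-\sigma(\theta-q-1),\qquad \beta(\theta)=\delta\big((q+2)\sigma(\theta-q-1)-\theta\big).
\]
These extend smoothly with period $q+2$, and $0\le\alpha_k\le1$. For $z=(\theta,y_1,\dots,y_{q+1})$, set $\zeta(z)=\prod_{k\le q+1}\sigma(4-\|y_k\|)$ and
\[
\phi_i(z)=\zeta(z)\sum_{k=1}^{q+1}\alpha_k(\theta)E_k^i+\beta(\theta)-2000,\qquad
\Psi(z)=\sigma(4\langle y_{q+1},v\rangle-1)\,\sigma(4-\|y_{q+1}\|).
\]
On the support of $\zeta$ we have $\sum_kE_k\le4\cdot25+64\cdot25$, so the average $\phi$ takes values in $[-2001,0]$.

Take $n=\lceil T/D\rceil$ independent copies of this construction, called stages, with variables $z_1,\dots,z_n$. With $\Psi^{(0)}\equiv1$, let
\[
f_i(z_1,\dots,z_n)=\sum_{l=1}^n\Psi^{(l-1)}(z_{l-1})\,\phi_i^{(l)}(z_l)+C_1A\sum_{l=1}^n\sum_{k=1}^{q+1}(\|y_{l,k}\|-2)_+^2 .
\]
By (R1) and the product rule, each term of the first sum has a gradient whose norm and Lipschitz constant are $\cO(A)$. Each $z_l$ occurs in at most two of these terms. Choose the absolute constant $C_1$ so that the second sum forces $\|\nabla F\|\ge1$ whenever some $\|y_{l,k}\|\ge3$. Then every $f_i$ is $C_2A$-smooth for an absolute constant $C_2$, and $F(0)-\inf F\le2001n$. The second sum is common to all clients, so $\nabla f_i-\nabla F$ is bounded.

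\emph{The gradient is large until the last stage is finished.} We claim that $\Psi^{(n)}(z_n)=0$ implies $\|\nabla F\|\ge\epsilon$, for an absolute constant $0<\epsilon\le\delta/2$. Suppose instead that $\|\nabla F\|<\epsilon$. Then all blocks have norm below $3$, so all norm cutoffs equal one nearby.

Take the first stage $l$ with $\langle y_{q+1},v\rangle<1/2$. It exists because $\Psi^{(n)}(z_n)=0$, and it has $\Psi^{(l-1)}=1$. We work in this stage and reduce $\theta$ modulo $q+2$.

Case I: $\theta\in[q+1,q+2]$. Here
\[
\partial_\theta F=\sigma'(\theta-q-1)\Big((q+2)\delta-\sum_kE_k\Big)-\delta .
\]
Since $|\partial_\theta F|<\delta$, we get $\sum_kE_k<(q+2)\delta\le1/256$. Then (R2) gives $W\ge1$. But $\|y_{q+1}-v\|>1/2$, so $E_{q+1}>1/4$, a contradiction.

Case II: $\theta\in[k-1,k]$ for some $k\le q+1$. Here $\partial_\theta F=\alpha_k'E_k-\delta$, so $\alpha_k'E_k\ge\delta/2$. All later coefficients $\alpha_{k'}$ vanish. Differentiate $F$ in the block $y_k$ along $w=y_k-\Phi_k$, which has norm at most $4$. There are at most three contributions.
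\begin{itemize}
\item The term $\alpha_kE_k$ contributes $2\alpha_kE_k$.
\item The second sum contributes a nonnegative amount, since $\langle y_k,w\rangle\ge0$ when $\|y_k\|\ge2$.
\item If $k=q+1$ and $l<n$, the next stage contributes a nonnegative amount, since $\phi^{(l+1)}\le0$ and $\langle v,w\rangle<0$.
\end{itemize}
Hence $\alpha_kE_k\le2\epsilon$. Since $E_k\le64\cdot16$,
\[
\delta^2/4\le(\alpha_k'E_k)^2\le2\|\sigma''\|_\infty\,\alpha_kE_k^2\le4096\,\|\sigma''\|_\infty\,\epsilon .
\]
This fails for a small enough absolute constant $\epsilon$, which proves the claim.

\emph{Each stage takes $D$ rounds.} Divide time into periods of $D$ rounds. In period $l$, consider the truncated oracle that deletes $E_{q+1}^i$ from stage $l$ and deletes the terms of the first sum with index above $l$. Run the method against these oracles.

The queries in period $l$ are independent of $v^{(l)},\dots,v^{(n)}$. By Chebyshev's inequality, each has $\Psi^{(l')}>0$ with probability at most $256/d$, for each $l'\ge l$. The same holds for the output and $l'=n$. The history before period $l$ is independent of relay $l$. Adding that history and the earlier stages to the seed turns period $l$ into a method as in (R3).

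A union bound now shows that, with probability $1-o(1)$, the output has $\Psi^{(n)}=0$, and every query of every client $i$ in period $l$ has $\zeta W_i=0$ in stage $l$ and $\Psi^{(l')}=0$ for all $l'\ge l$. A nonnegative $C^1$ function has zero gradient wherever it vanishes. On this event, the deleted terms therefore affect no answer, and the true run equals the truncated run. Fix $d$ so that the event has probability at least $1/2$.

\emph{Scaling.} Replace $f_i(x)$ by $\frac{L\lambda^2}{C_2A}f_i(x/\lambda)$, where $\lambda^2=C_2A\Delta/(2001Ln)$. Assumption \ref{as:smooth} holds with $x_0=0$. On the event above, the output has $\|\nabla F\|^2\ge\epsilon^2L\Delta/(2001C_2An)$. Finally, $n\le2T/D$.
\end{proof}

\subsection{The terms $1$ and $\sqrt N/B$}

Let $\cG=\{1,\dots,\lceil N/2\rceil\}$. The first two relays have $q=1$, $Y_1=\mathbb R^d$ and $W(y)=\sigma(4\langle y,\xi\rangle-1)$, so (R2) holds.

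\emph{First relay.} Let $\xi$ be a uniform unit vector. For $i\in\cG$, set $\xi_i=N\xi/|\cG|$ and $W_i=0$. For $i\notin\cG$, set $\xi_i=0$ and $W_i=NW/(N-|\cG|)$. In a single round, the queries of clients outside $\cG$ are independent of $\xi$. The relay thus has size $\cO(1)$ and delay $1$.

\emph{Second relay.} Assume $M\ge1024$, since otherwise $\sqrt N/B\le32$ and the first relay covers this term. Let $u_1,\dots,u_N$ be a uniformly random orthonormal family, and set $\xi_i=\sqrt Nu_i$ and $W_i=W$. The size is $\cO(\sqrt N)$.

In $D=\lfloor M/1024\rfloor$ rounds, the set $C$ of participants has at most $N/1024$ elements. Their part of $\xi=N^{-1/2}\sum_iu_i$ contributes at most $1/8$ to $\langle y,\xi\rangle$ when $\|y\|\le4$. The seed and $(u_i)_{i\in C}$ determine all queries. Given these, the rest of $\xi$ is uniformly oriented in a space of dimension at least $d-N$, and so contributes more than $1/8$ with probability $o(1)$. This proves (R3), with $D/A=\Omega(\sqrt N/B)$.

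\subsection{The term $R/N^{1/3}$}

In the third relay, approximating $\xi$ leaves a trace of many clients in $y_1$. Tensor powers amplify the trace, and a client's gate opens only on its own trace. The gates and the tensor maps are held by different clients, so some client has to participate twice.

\paragraph{Construction.}
Let $c=\lceil N^{2/3}\rceil$, $r=\lceil16N^{1/3}\rceil$ and $m=r^3$. Assume $16c\le|\cG|$, since otherwise $N$ is bounded and the first relay covers this term. Let $e_0,\dots,e_d$ be the standard basis of $\mathbb R^{d+1}$. Let $O$ be a uniformly random linear isometry from $\mathbb R^d$ onto the hyperplane
\begin{equation}\label{eq:plane}
\Big\{u\in\mathbb R^{d+1}:\ \sum_{j\in\cG}u[j]=4\sqrt c\,u[0]\Big\}.
\end{equation}
For $j\in\cG$, the vector $e_0+4\sqrt c\,e_j$ lies in this hyperplane. Let $g_j$ be its preimage under $O$, and let $\bar g$ be the average of the $g_j$. Then $\|\bar g\|^2=1+16c/|\cG|\le2$. Set
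\[
\xi_j=\frac{Ng_j}{|\cG|\,\|\bar g\|},\quad\omega_j=0\quad(j\in\cG),\qquad\qquad \xi_i=0,\quad\omega_i=\frac N{N-|\cG|},\quad W_i=0\quad(i\notin\cG).
\]
Take $q=4$ and $Y_k=(\mathbb R^d)^{\otimes r^{k-1}}$. On each space let $\Phi(y)=\sigma(4\|y\|-1)(y/\|y\|)^{\otimes r}$, with $\Phi(0)=0$. Put $\Phi_2=\Phi$, $\Phi_3=\Phi$ and $\Phi_4=U\Phi$, where $U$ is an independent Haar orthogonal map of $Y_4$.

The coordinates of $(\mathbb R^{d+1})^{\otimes m}$ are indexed by words of length $m$. Call a word \emph{rich} if it contains at least $c$ distinct letters from $\cG$, and assign it to the $c$ smallest of these. Let $P_j$ project onto the words assigned to $j$, and let $P_*$ project onto all rich words. Then $\sum_jP_j=cP_*$. For $j\in\cG$, define
\[
W_j(y)=\frac{4N}c\Big(\|P_jO^{\otimes m}U^\top y\|-\frac1{8\sqrt N}\Big)_+^2 .
\]

\paragraph{Verification of (R1).}
Let $u(t)$ be a curve on the unit sphere, so that $u'\perp u$. The derivative of $u^{\otimes r}$ is a sum of $r$ orthogonal terms and has norm $\sqrt r\|u'\|$. In the second derivative, the terms with $u'$ in different pairs of positions are orthogonal, so its norm is at most $r\|u''\|+\sqrt2\,r\|u'\|^2$. Since $\Phi$ vanishes for $\|y\|\le1/4$, its first derivative is $\cO(\sqrt r)$ and its second is $\cO(r)$. The bounds in (R1) for $E_k^i$, $k\ge2$, are therefore $\cO(r)$.

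The bounds for $E_1^i$ are $\cO(\sqrt c)$. Each $W_j$ is $4N/c$ times the squared distance to a convex set containing the origin, so its bounds are $\cO(N/c)$. Hence $A=\cO(N^{1/3})$. Also $\sum_jP_j=cP_*$ gives $W(y)\le4\|y\|^2\le64$.

\paragraph{Verification of (R2).}
Under the hypothesis of (R2), induction shows that each $\Phi_k$ is a unit vector and $\|y_k\|\ge15/16$. Let $u_1,u_2,u_3,u_4$ be the normalizations of
\[
Oy_1,\qquad O^{\otimes r}y_2,\qquad O^{\otimes r^2}y_3,\qquad x:=O^{\otimes m}U^\top y_4 .
\]
Then $\|u_1-O\xi\|\le1/8$, and $\|u_k-u_{k-1}^{\otimes r}\|\le1/8$ for $k\ge2$.

For a unit tensor $u$, draw a word with probability equal to the square of its coordinate, and let $X(u)$ be its set of letters from $\cG$. Say that $u$ has property $\mathcal P(a,\lambda)$ if
\[
\Pr\big(|C\cup X(u)|\ge\min\{|C|+a,c\}\big)\ge\lambda\qquad\text{for every }C\subseteq\cG .
\]
We have $u_1[0]\ge1/\sqrt2-1/8\ge1/2$, so \eqref{eq:plane} gives $\sum_{j\in\cG}u_1[j]\ge2\sqrt c$. If $|C|<c$, the coordinates in $C$ contribute at most $\sqrt c$ to this sum. By Cauchy--Schwarz, $\sum_{j\in\cG\setminus C}u_1[j]^2\ge c/N$. Thus $u_1$ has $\mathcal P(1,c/N)$.

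Suppose $u$ has $\mathcal P(a,\lambda)$ with $r\lambda\ge16$. The set $X(u^{\otimes r})$ is a union of $r$ independent copies of $X(u)$. Add them to $C$ one at a time. Each achieves the growth in the definition of $\mathcal P$ with conditional probability at least $\lambda$, so the number of successes dominates a binomial variable with parameters $(r,\lambda)$. By Chebyshev's inequality, $u^{\otimes r}$ has $\mathcal P(ar\lambda/2,3/4)$. Unit tensors at distance at most $1/8$ give any event probabilities that differ by at most $1/4$. Every unit tensor that close to $u^{\otimes r}$ therefore has $\mathcal P(ar\lambda/2,1/2)$.

Applying this three times gives $\mathcal P(8,1/2)$ for $u_2$, $\mathcal P(2r,1/2)$ for $u_3$, and $\mathcal P(r^2/2,1/2)$ for $u_4$. Since $r^2/2\ge c$, taking $C=\emptyset$ yields $\|P_*u_4\|^2\ge1/2$. By the triangle inequality in $\mathbb R^{\cG}$,
\[
\Big(\sum_{j\in\cG}\Big(\|P_jx\|-\frac1{8\sqrt N}\Big)_+^2\Big)^{1/2}\ge\sqrt c\,\|P_*x\|-\frac18\ge\sqrt c\Big(\frac{15}{16\sqrt2}-\frac18\Big)\ge\frac{\sqrt c}2 .
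\]
Hence $W(y_4)\ge1$.

\paragraph{Verification of (R3) with $D=R+1$.}
No client participates twice in $D$ rounds. An answer to $j\in\cG$ can be computed from $g_j$. An answer to any other client can be computed from the two products $U\Phi(y_3)$ and $U^\top y_4$.

Fix the seed and a participant $j\in\cG$. Condition on $(g_i)_{i\ne j}$ and on all these products from the rounds before $j$ participates. They determine $U$ on a subspace $\mathcal Q$ of dimension at most $2DBK$. Given the seed and $(g_i)_{i\ne j}$, the products depend on $U$ alone, so $O$ and $U$ remain independent. By invariance of Haar measure, applied one product at a time, $U$ restricts to a uniformly random isometry from $\mathcal Q^\perp$ onto $(U\mathcal Q)^\perp$. All expectations below are conditional on this information.

The vector $w=O^\top e_j$ has norm at most one and is orthogonal to every $g_i$ with $i\ne j$. Its law is invariant under the orthogonal maps that fix these $g_i$. Hence $\E ww^\top\preceq I/(d-N)$. Every word assigned to $j$ contains $j$, so
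\[
\Pi:=(O^{\otimes m})^\top P_jO^{\otimes m}\preceq\sum_{k=1}^mI^{\otimes(k-1)}\otimes ww^\top\otimes I^{\otimes(m-k)},\qquad \E\,\Pi\preceq\frac m{d-N}I .
\]
Let $y$ be the fourth block of a query by $j$, replaced by $0$ if its norm exceeds $4$. Under our conditioning, $y$ is a function of $O$. Write $U^\top y=x'+x''$ with $x'\in\mathcal Q$ and $x''\perp\mathcal Q$. Then $x'^\top\Pi x'$ is at most $16$ times the trace of the compression of $\Pi$ to $\mathcal Q$. Given $O$, the vector $x''$ is uniformly oriented in $\mathcal Q^\perp$. The mean of $x''^\top\Pi x''$ is thus at most $16$ times the normalized trace of the compression of $\Pi$ to $\mathcal Q^\perp$. Consequently,
\[
\E\|P_jO^{\otimes m}U^\top y\|^2\le\frac{32(2DBK+1)\,m}{d-N}=o(1).
\]
By Markov's inequality, $\Pr(W_j(y)>0)=o(1)$. A union bound over all queries proves (R3).

\paragraph{Completion of the proof.}
The three relays give $D/A=\Omega(1)$, $\Omega(\sqrt N/B)$ and $\Omega(R/N^{1/3})$, and all have $D\le M\le T$. Applying Lemma \ref{lem:relay} to the best of them proves Theorem \ref{thm:lower}. \qed

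\section{Convergence analysis of Algorithm \ref{alg}}\label{apx:upper}

Let $T\ge8\Gamma M$. The choices \eqref{eq:par} give
\[
\bar P/2\le P\le\bar P\le\sqrt N,\qquad m\rho B\ge QJ^2,\qquad m_0\rho B\ge P^2N .
\]
If $J\ge2$, they also give \eqref{eq:J}. Indeed, $(J-1)\lceil J/B\rceil$ is at most $J\le\rho$ when $J\le B$, and at most $2J^2/B\le\rho$ otherwise.

Let $u_i$ be vectors of norm at most one that are determined before a window starts, and put $Z=(\rho B)^{-1}\sum_{i\in\mathcal S}u_i-\sum_i\pi_iu_i$. Proposition \ref{prop:mu}, Lemma \ref{lem:rep} and Definition \ref{def:gamma} give, conditionally on the past,
\begin{equation}\label{eq:window}
\|\E Z\|\le\frac2{N^2},\qquad \E\|Z\|^2\le\frac2{\rho B}+\frac4{N^2}\le\frac4{\rho B}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:err}}

Let $\tilde F=\sum_i\pi_i\nu_if_i$. Let $x^\circ$ be the census point of the cycle and $y$ the first point of the current epoch. When the census succeeds, $e=e_1+e_2+e_3$, where
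\begin{align*}
e_1&=\nabla(\tilde F-F)(x)-\nabla(\tilde F-F)(x^\circ),\\
e_2&=g-\nabla F(x^\circ)-\big(\nabla\tilde F(y)-\nabla\tilde F(x^\circ)\big),\\
e_3&=v-g-\big(\nabla\tilde F(x)-\nabla\tilde F(y)\big).
\end{align*}
When it fails, set all three to zero.

\emph{Error from the weights.} Apply \eqref{eq:window} to the standard basis vectors of $\mathbb R^N$, and then \eqref{eq:mart}. This gives
\[
\|\hat\pi-\pi\|_{L^2}\le\frac2{\sqrt{m_0\rho B}}+\frac2{N^2}\le\frac4{P\sqrt N}.
\]
Since $\pi_i\ge1/(\chi N)$,
\[
|\pi_i\nu_i-1/N|=\nu_i\big|\pi_i-\max\{\hat\pi_i,1/(\chi N)\}\big|\le\chi|\pi_i-\hat\pi_i| .
\]
Also $\|x-x^\circ\|\le Ph$. Therefore $\|e_1\|\le\chi LPh\sqrt N\,\|\hat\pi-\pi\|$, and $\|e_1\|_{L^2}\le4\chi Lh$.

\emph{Error across epochs.} The vector $e_2$ is a sum of at most $Qm$ window errors, each divided by $m$. In each window, the vectors $\nu_i(\nabla f_i(x)-\nabla f_i(y))$ are fixed beforehand and have norm at most $\chi LJh$. By \eqref{eq:window} and \eqref{eq:mart},
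\[
\|e_2\|_{L^2}\le\chi LJh\Big(2\sqrt{\frac Q{m\rho B}}+\frac{2Q}{N^2}\Big)\le4\chi Lh .
\]

\emph{Error within an epoch.} If $J=1$, then $e_3=0$. Otherwise, condition on the past at the start of the epoch. Then $e_3$ is a function of the window and the independent subsampling. It is a sum of fewer than $J$ group errors, formed from vectors of norm at most $\chi Lh$ that are determined by the earlier groups. If the window had law $\mu$, Lemma \ref{lem:groups} and \eqref{eq:mart} would bound its $L^2$ norm by $\chi Lh(2+18\chi)\le20\chi^2Lh$. We always have $\|e_3\|\le2J\chi Lh$, and the true law is within $N^{-2}$ of $\mu$. Hence
\[
\E\|e_3\|^2\le(20\chi^2Lh)^2+N^{-2}(2J\chi Lh)^2\le(21\chi^2Lh)^2 .
\]
Adding the three bounds proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Smoothness gives $\|\nabla F(x_0)\|^2\le2L\Delta$, which settles the case $T<8\Gamma M$. Assume $T\ge8\Gamma M$.

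\emph{Counting rounds.} Line 2 takes $m_0\Gamma\rho\le2\Gamma P^2M\le T/4$ rounds. Since $P^2/B\le M$, a cycle takes at most
\[
T_c\le\Gamma\Big(M+\frac{P^2}B+\frac{2P\rho}J\Big)\le2\Gamma\Big(M+\frac{P\rho}J\Big)\le4\Gamma P^2M\le\frac T2
\]
rounds. The algorithm therefore fits in $T$ rounds, and $n_c\ge T/(4T_c)$.

Let $n=n_cP$ be the number of scheduled steps. The integer $J$ is at least half of the minimum in its definition, and $\sqrt{\rho/B}\le\sqrt N/B$. So $\rho/J=\cO(M/\bar P+H)$. Also $M/\bar P\le\sqrt N/B+M\sqrt{8\Gamma M/T}$. It follows that
\begin{equation}\label{eq:n}
\frac1n\le\frac{8\Gamma}T\Big(\frac MP+\frac\rho J\Big)=\cO\Big(\frac{\Gamma H}T+\Big(\frac{\Gamma M}T\Big)^{3/2}\Big).
\end{equation}

\emph{Failed censuses.} A client not yet seen in a census is available from its $(R+1)$-th round on. By \eqref{eq:incl}, the census fails with conditional probability at most $Ne^{-(\Gamma-1)/\chi}\le1/(4N^2)$. More than half of the censuses thus fail with probability at most
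\[
2^{n_c}(4N^2)^{-n_c/2}=N^{-n_c}\le\frac1{n_cN}\le\frac1n .
\]
This event contributes at most $2L\Delta/n$ to the expected squared gradient norm.

\emph{Descent.} On the complementary event $\mathcal E$ there are at least $n/2$ records. By smoothness, each step satisfies
\[
F(x')\le F(x)-h\|v\|+h\|e\|+Lh^2/2 .
\]
Let $\bar v$ and $\mathcal V$ be the averages of $\|v\|$ and $\|e\|^2$ over the records. Summing over the steps gives
\[
\bar v\le\frac{2\Delta}{hn}+\sqrt{\mathcal V}+\frac{Lh}2 .
\]
At least half of the records have $\|v\|\le2\bar v$. Averaging $\|\nabla F(x)\|^2\le2\|v\|^2+2\|e\|^2$ over these records gives at most
\[
8\bar v^2+4\mathcal V\le\frac{96\Delta^2}{h^2n^2}+28\,\mathcal V+6L^2h^2 .
\]
Lemma \ref{lem:err} yields $\E[\mathcal V\,\mathbf 1_{\mathcal E}]\le2(30\chi^2Lh)^2$. With $h^2=\Delta/(\chi^2Ln)$, we conclude that
\[
\E\|\nabla F(\tilde x_T)\|^2=\cO\Big(\frac{\Delta^2}{h^2n^2}+\chi^4L^2h^2+\frac{L\Delta}n\Big)=\cO\Big(\frac{\chi^2L\Delta}n\Big).
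\]
Substituting \eqref{eq:n} completes the proof. \qed

\end{document}
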